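# A Stack of N Triangular Transport Maps Is Worth log N Layers

Claude

*Autonomous unpublished manuscript*

**Abstract.** The intensity function of a Poisson process can be modeled by composing neural autoregressive flows that all use the same ordering of the coordinates. One such map is already universal, so composition can only save parameters. We determine how large the saving can be. In every fixed dimension, a composition of $N$ maps with widths and weights at most $B$ can be replaced, up to $L^1$ error $\epsilon$ in the process density, by a single map of width $(NB/\epsilon)^{O(\log N)}$. In every dimension above one, width $(NB)^{\Omega(\log N)}$ is sometimes necessary. The benefit of stacking is therefore superpolynomial, but far below the exponential benefit of depth in ordinary neural networks. It drops to at most linear in one dimension, and it becomes exponential if the ordering alternates between maps.

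**Keywords:** Poisson Point Process; Measure Transport; Neural Autoregressive Flow; Depth Separation.

## 1 Introduction

The intensity function of a Poisson process on a bounded domain is the product of an expected count and a probability density, called the process density. Ng and Zammit-Mangion (2020) model this density by transporting it to a Gaussian through a stack of $N$ increasing triangular maps, each a neural autoregressive flow (Huang et al., 2018). They prove that one map suffices for universal approximation. They recommend stacking by analogy with feedforward networks, where depth can save exponentially many parameters (Eldan and Shamir, 2016; Telgarsky, 2016). Yet their simulations show almost no difference between one map and five.

Their model has an unusual feature. Autoregressive flows normally permute the coordinates between layers (Papamakarios et al., 2017), whereas here every layer uses the same ordering. The whole stack is then an increasing triangular map, and no layer can fold a coordinate onto itself. This raises a question: *how wide must a single map be to reproduce the intensities of a stack?*

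Earlier work on the depth of flows addresses different questions. Kong and Chaudhuri (2020) and Koehler et al. (2021) give lower bounds on depth when the layers are small or of a restricted form. The general bound of Koehler et al. is $k/p$ layers of $p$ parameters each for a target with $O(k)$ parameters, so it allows width to replace depth at linear cost. Wehenkel and Louppe (2020) study the qualitative effect of stacking affine flows. Khemakhem et al. (2021) use a fixed ordering and observe that affine autoregressive maps are then closed under composition. Gerdes and Cheng (2026) report empirical gains from stacking scalar bijections. We know of no earlier superpolynomial lower bound, or subexponential upper bound, on the cost of flattening a stack of sigmoidal flows with a fixed ordering.

We prove both, and they match up to the constant in the exponent. For layers of size $B$ in any fixed dimension $d\ge2$, the cost is
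$$(NB)^{\Theta(\log N)}.$$
An ordinary network of width $B$ gains a power of $B$ with each layer. A triangular stack gains one only when its length is multiplied by a constant.

The proofs borrow several ideas. The upper bound combines the Denjoy–Schwartz distortion argument (de Melo and van Strien, 1993), local polynomial approximation in the manner of Yomdin (1991), and a halving recursion. The recursion resembles Gusfield's (1980) $n^{O(\log n)}$ bound for parametric shortest paths, which Carstensen (1983) showed to be of the right order. The lower bound uses Telgarsky's sawtooth functions, the undoing of intermediate computations (Bennett, 1989; Ben-Or and Cleve, 1992), and the storage of a variable in low-order digits, as in Koehler et al. (2021).

Section 2 defines the model, and Section 3 states the main results and sketches their proofs. Section 4 treats two contrasting cases. Section 5 concludes, and Appendix A contains the complete proofs.

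## 2 Stacks of Triangular Maps

### 2.1 Parameterization

Let $\sigma(t)=1/(1+e^{-t})$. For $\theta=(\omega,\alpha,b)\in\mathbb R^{3M}$, define
$$S(y;\theta)=\sigma^{-1}\Big(\sum_{i=1}^M w_i\,\sigma(a_iy+b_i)\Big),\qquad a_i=e^{\alpha_i},\quad w_i=\frac{e^{\omega_i}}{\sum_j e^{\omega_j}}.$$
A *layer* is a map of $\mathbb R^d$ whose $k$th component is $S(y^{(k)};\theta_k(y^{(<k)}))$, where $y^{(<k)}=(y^{(1)},\dots,y^{(k-1)})$. The vector $\theta_1$ is constant. For $k\ge2$, the *conditional network* $\theta_k$ is a feedforward sigmoid network with an affine output and between one and $h$ hidden layers.

The *width* of a layer is the largest of its values of $M$ and its hidden-layer widths. Its *weights* are the entries of $\theta_1$ and all network weights and biases. We fix $d\geq1$ and $h\ge3$. Unless otherwise indicated, constants $c,C>0$ depend only on $d$ and $h$.

With $\eta$ the standard Gaussian density, a composition $T$ of layers defines the density
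$$p_T(y)=\eta(T(y))\det\nabla T(y).$$
The process density on $(0,1)^d$ is obtained by applying $\sigma$ to each coordinate. This preserves $L^1$ distances, so we work on $\mathbb R^d$. If two Poisson processes have expected count $\mu$ and process densities at $L^1$ distance $\epsilon$, their laws are within $\mu\epsilon$ in total variation.

### 2.2 The Cost of Flattening

For integers $N,B\ge2$, let $\mathcal D(N,B)$ be the set of compositions of $N$ layers whose widths and absolute weights are at most $B$. Slopes as large as $e^B$ are therefore allowed.

Let $\mathcal S(W)$ be the set of single layers with width at most $W$ and absolute weights at most $e^W$. Large weights are natural here, since a stack can create features at exponentially small scales. Define
$$W_d(N,B,\epsilon)=\min\big\{W:\ \text{for every }T\in\mathcal D(N,B)\text{ there is }U\in\mathcal S(W)\text{ with }\|p_T-p_U\|_1\le\epsilon\big\}.$$

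## 3 The Value of Stacking

### 3.1 Every Stack Can Be Flattened

**Theorem 3.1.** *For all $N,B\ge2$ and $0<\epsilon\le1/4$,*
$$W_d(N,B,\epsilon)\le (NB/\epsilon)^{C\log N}.$$
*The approximating layer needs only three hidden layers in its conditional networks, and its weights are at most $\exp((NB/\epsilon)^C)$.*

The derivatives of a stack can be exponentially large in $N$, so approximation based on worst-case smoothness gives an exponential bound. The main step is to show that the inverse of a stack is far smoother at a typical point.

*Sketch of proof of Theorem 3.1.*

1. Follow coordinate $k$ through the stack, treating the first $k-1$ reference coordinates as a parameter. This gives a composition of increasing maps of the line.
2. Its orbits are totally ordered. Hence polynomially many of them suffice to track all the others (Lemma A.4).
3. Suppose the orbits of two consecutive blocks of layers extend holomorphically in the parameter. Joining the blocks requires control of only polynomially many functions, one for each pair of tracking orbits. At a typical parameter, this costs a polynomial factor in the radius of holomorphy (Lemma A.5).
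4. After $O(\log N)$ rounds of joining, $T^{-1}$ is holomorphic with radius $(NB/\epsilon)^{-O(\log N)}$ around most points (Lemma A.6).
5. The conditional densities are then close to logistic mixtures with piecewise polynomial parameters, which one layer can represent (Lemma A.7).

### 3.2 The Bound Is Attained

**Theorem 3.2.** *Let $d\ge2$. There is $N_0=N_0(d,h)$ such that, for all $N\ge N_0$ and $B\ge2$, some $T\in\mathcal D(N,B)$ has the following property. If $U\in\mathcal S(W)$ and $\|p_T-p_U\|_1\le1/4$, then*
$$W\ge (NB)^{c\log N}.$$
*Each conditional network of $T$ has only one hidden unit.*

*Sketch of proof of Theorem 3.2.*

1. Suppose a stack adds a signal $s(x)\in[0,1]$ to the second coordinate, where $x$ is the first coordinate.
2. Shrink the second coordinate, add $s(x)$, apply a staircase with $m$ small steps, subtract $s(x)$, and expand again. The net effect is to add or subtract $\lfloor ms(x)\rfloor$.
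3. Three uses of the original stack therefore add the fractional part $\{ms(x)\}$. The number of oscillations is multiplied by $m$ while the length roughly triples.
4. A single layer of width $W$ can follow only polynomially many oscillations.

Together, the theorems give
$$\log W_d(N,B,\epsilon)\asymp \log N\,\log(NB)$$
for fixed $d\ge2$ and $\epsilon\le1/4$, uniformly in $B\geq 2$ and $N\geq N_0$. They also compare stacks of different lengths.

**Corollary 3.3.** *Let $T$ be as in Theorem 3.2. If $T'\in\mathcal D(N',B')$ and $\|p_T-p_{T'}\|_1\le1/8$, then*
$$N'B'\ge (NB)^{c\log N/\log N'}.$$

*Proof.* Flatten $T'$ by Theorem 3.1 with $\epsilon=1/8$, and apply Theorem 3.2 to the result. ∎

Thus shortening a stack from $N$ to $N^{o(1)}$ layers can cost a superpolynomial increase in size.

## 4 Illustrations

Two neighboring cases show that the quasi-polynomial law depends on both the dimension and the shared ordering.

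### 4.1 Processes on an Interval

In one dimension there is no earlier coordinate to supply a signal. At fixed layer size and accuracy, stacking then saves at most a constant factor in the number of parameters.

**Proposition 4.1.** $W_1(N,B,\epsilon)\le C(B,\epsilon)\,N$.

### 4.2 Alternating the Ordering

If the two coordinates of the plane can update each other, a stack can imitate the baker's map, and Theorem 3.1 fails.

**Proposition 4.2.** *Let $d=2$, and allow each layer of the stack to use either ordering. For large $N$ there is a stack $T$ of $N$ layers, with width one and absolute weights at most $N^4$, such that $U\in\mathcal S(W)$ and $\|p_T-p_U\|_1\le1/4$ imply $W\ge2^{cN}$.*

## 5 Conclusion

The width needed to replace a stack by one map grows at most linearly with depth on an interval. It grows quasi-polynomially in higher dimensions with a shared ordering, and it can grow exponentially with alternating orderings. Stacking in the model of Ng and Zammit-Mangion therefore has a real but limited benefit. Reversing the coordinates between layers removes the limit, and it keeps both likelihood evaluation and simulation tractable.

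These results concern representation in fixed dimension. They do not describe optimization or the error of a particular fitted model. We have not determined the best constant in the exponent, or whether the flattened map can use fewer than three hidden layers.

## Appendix A: Proof of Results

We use two facts repeatedly. First, let $\Phi$ be the standard normal distribution function. The function $\Psi=\Phi\circ\sigma^{-1}$ has bounded first and second derivatives on $(0,1)$. Hence, for absolutely continuous distribution functions $F$ and $\tilde F$,
$$\|(\Psi\circ F)'-(\Psi\circ\tilde F)'\|_1\le C\|F'-\tilde F'\|_1. \tag{1}$$
Under $p_T$, the conditional distribution function of coordinate $k$ given the earlier ones is $\Psi\circ F$, where $F=\sigma\circ T^{(k)}$. For a single layer, $F$ is a logistic mixture.

Second, for $0<\delta<1$ and $n=\lceil\delta^{-2}\rceil$, the logistic mixture
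$$\phi(y)=\frac1{n\delta}\sum_{j=1}^n\sigma'\Big(\frac{y-j/n}{\delta}\Big)\quad\text{satisfies}\quad\|\phi-1_{[0,1]}\|_1\le C\delta. \tag{2}$$
Indeed, convolving $1_{[0,1]}$ with the logistic kernel of scale $\delta$ costs $O(\delta)$, and discretizing the convolution costs $O(1/(n\delta))$.

### A.1 Proof of Theorem 3.1

Fix $T\in\mathcal D(N,B)$ and put
$$P=NB/\epsilon,\qquad H=2B^2,\qquad\delta=P^{-C_0},\qquad R=\log(1/\delta),\qquad\delta_1=NR^d\delta.$$
We construct $U$ with error $O(\delta_1)$, where the implied constant does not depend on $C_0$. A large $C_0=C_0(d,h)$ then gives error at most $\epsilon$. We write $\mathrm{poly}$ for a quantity bounded by $P^C$, where $C$ may depend on $C_0$.

At real inputs, all entries of each $\theta_k$ lie in $[-H,H]$. With $s_i=\sigma(a_iy+b_i)$,
$$S'(y)=\frac{\sum w_ia_is_i(1-s_i)}{(\sum w_is_i)(\sum w_i(1-s_i))},\qquad e^{-3H}\le S'\le e^H,\qquad |S(0)|\le H. \tag{3}$$
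The upper bound on $S'$ follows from concavity of $s(1-s)$. The lower bound follows from $s_i\ge\sigma(-H)$ for $y\ge0$, together with the symmetry
$$-S(-y;\omega,\alpha,b)=S(y;\omega,\alpha,-b). \tag{4}$$

Let $y_0,y_1,\dots,y_N=z$ be the successive images of a point under the layers, regarded as functions of $z$. By (3), their coordinates are bounded by some $E=e^{\mathrm{poly}}$ when $z\in[-R,R]^d$.

For a cube $Q\subset\mathbb R^m$, $m\le d$, let $\hat Q\subset\mathbb C^m$ be the concentric polydisc whose radius is twice the side of $Q$. If $Q'\subset Q$, then $\hat Q'\subset\hat Q$. A holomorphic function $g$ is *$A$-stable on $Q$* if
$$|g(x)-g(\bar x)|\le A^{-1}\max\{|g(\bar x)|,e^{-A}\}\qquad(x\in\hat Q,\ \bar x\in Q).$$

**Lemma A.1.** *For $A\ge2$ there is an integer $J\le A^C$ with the following property. Take at most $A$ functions that are holomorphic and bounded by $e^A$ on $\hat Q$. They are simultaneously $A$-stable on all but a fraction $1/A$ of the $J^m$ congruent subcubes of $Q$.*

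*Proof.* Normalize $Q=[-\frac12,\frac12]^m$. On the unit polydisc, each function $g$ is within $e^{-3A}$ of a Taylor polynomial $p$ of degree $n=O(A)$ in each variable.

A univariate polynomial $q$ of degree at most $n$ satisfies $|q'|\le\Lambda|q|$ outside a real set of length $2n^2/\Lambda$: remove the points within $n/\Lambda$ of a root. Apply this in every coordinate direction to every partial derivative of every $p$. By Fubini's theorem, there is $\Lambda\le A^C$ such that, outside a subset of $Q$ of volume $1/A$,
$$|\partial^\nu p|\le\Lambda^{|\nu|}|p|\quad\text{for all }\nu.$$

Keep each subcube $Q'$ that contains a point $x_*$ where these inequalities hold. For a sufficiently large $J\le A^C$, Taylor's formula gives
$$|p(x)-p(x_*)|\le(e^{3m\Lambda/J}-1)|p(x_*)|\le|p(x_*)|/(8A)\qquad(x\in\hat Q').$$
Thus $|p(x)-p(\bar x)|\le|p(\bar x)|/(3A)$ for $\bar x\in Q'$. It follows that $|g(x)-g(\bar x)|\le|g(\bar x)|/(3A)+3e^{-3A}$, which implies stability. ∎

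A *refinement* of a collection of grid cubes divides their common side by an integer of size $\mathrm{poly}$ and discards at most a fraction $\delta$ of the resulting cubes. By Lemma A.1, one refinement makes $\mathrm{poly}$ functions per cube, each bounded by $e^{\mathrm{poly}}$, stable at any prescribed level $A=\mathrm{poly}$.

Fix a coordinate $k$ and write $x=z^{(<k)}$. Through Lemma A.5, assume that we have a collection of cubes $Q\subset[-R,R]^{k-1}$ such that all $y_l^{(j)}$ with $j<k$ are holomorphic and bounded by $2E$ on $\hat Q$. For $k=1$, the only cube is a point.

Dropping the superscript $k$, write the action of the layers as
$$y_{l+1}=f_l(x,y_l),\qquad 0\le l<N,$$
and append $f_N(x,y)=y$. Let $\mathbb D(y,t)$ denote the complex disc with center $y$ and radius $t$.

**Lemma A.2.** *There is $\kappa$ with $1/\mathrm{poly}\le\kappa\le10^{-4}$ such that the following holds after $h+1$ refinements, where*
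$$\rho(y)=\kappa(|y|+e^{-H}).$$
*For each remaining $Q$, each $\bar x\in Q$ and each $\bar y\in[-E,E]$, every $f_l$ extends holomorphically to $\hat Q\times\mathbb D(\bar y,100\rho(\bar y))$. There it is bounded by $e^{\mathrm{poly}}$ and satisfies*
$$\left|\frac{\partial_yf_l(x,y)}{\partial_yf_l(\bar x,\bar y)}-1\right|\le\frac1{100N}. \tag{5}$$

*Proof.* If a function $t$ is real on $Q$ and 2-stable, then at each point of $\hat Q$ either $|\operatorname{Im}t|\le1$ or $|\operatorname{Re}t|\ge1$. So $\sigma(t)$ is holomorphic and bounded by 2. One refinement for each hidden layer therefore makes all network outputs holomorphic and bounded by $2H$. A further refinement makes these outputs, and all differences $a_i-a_j$, $A$-stable with $A\ge\max\{1/\kappa,\log E\}$.

The claim is trivial for $f_N$. For the other maps, (4) lets us assume $\bar y\ge0$. Relabel so that $a_1(\bar x)$ is the smallest slope. Put $t_i=a_iy+b_i$, $s_i=\sigma(t_i)$, $r_i=e^{t_1-t_i}$ and
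$$\Sigma_1=\sum w_is_i,\qquad\Sigma_2=\sum w_is_ir_i,\qquad\Sigma_3=\sum w_ia_is_i^2r_i.$$
Then
$$f_l=t_1+\log\Sigma_1-\log\Sigma_2,\qquad\partial_yf_l=\Sigma_3/(\Sigma_1\Sigma_2).$$

Let $\Delta$ denote the change from $(\bar x,\bar y)$ to $(x,y)$, and let $\gamma=C\kappa H$. By stability, $w_i$ and $a_i$ have relative change at most $\gamma$, and
$$|\Delta t_i|\le\gamma(1+v_i),\qquad|\Delta(t_i-t_1)|\le\gamma(1+v_i-v_1),\qquad v_i=a_i(\bar x)\bar y.$$
These bounds use $a_i(\bar x)e^{-H}\le1$. The second also uses stability of $a_i-a_1$ and $e^{-A}\bar y\le1$.

We have $(\log\sigma)'(t)=\sigma(-t)$. If $v_i\le4H$, this gives $|\Delta\log s_i|=O(\gamma H)$. If $v_i>4H$, then $\operatorname{Re}t\ge v_i/2$ on the segment joining the two values of $t_i$, and so $|\Delta\log s_i|=O(\gamma)$.

If $v_i-v_1\le40H$, then $r_i$ has relative change $O(\gamma H)$. Otherwise
$$|\Delta r_i|\le C\gamma e^{2H-(v_i-v_1)/2}\le C\gamma e^{-18H}.$$
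At $(\bar x,\bar y)$ all summands are positive, and the first summand of each $\Sigma_j$ is at least $e^{-7H}$. The coefficients multiplying the $r_i$ have total modulus $O(e^H)$. Hence each $\Sigma_j$ has relative change $O(\kappa H^2)$. Taking $\kappa=c/(NH^2)$ proves the lemma. ∎

These extensions agree on overlaps, by the identity theorem.

Consider a block of times $[i,j]\subset[0,N+1]$. An *orbit over $\bar x\in Q$* is a sequence $(y_i,\dots,y_j)$ in $[-E,E]$ with $y_{l+1}=f_l(\bar x,y_l)$. A *holomorphic orbit* is a sequence of holomorphic functions on $\hat Q$, real on $Q$, with $u_{l+1}(x)=f_l(x,u_l(x))$. It *$t$-follows* $y$ if
$$|u_l(x)-y_l|\le t\rho(y_l)\qquad(x\in\hat Q,\ i\le l<j).$$
The block is *tame on $Q$* if every orbit $y$, over every $\bar x\in Q$, is 1-followed by a holomorphic orbit $u$ with $u(\bar x)=y$. Tameness passes to subcubes. A block with one map is tame, since we can take $u_i$ constant.

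Given an orbit $y$ and a time $p\in[i,j]$, define positive numbers $D_l$ by $D_p=1$ and $D_{l+1}=\partial_yf_l(\bar x,y_l)D_l$. The *tolerance of $y$ at $p$* is
$$\tau=\min_{i\le l<j}\rho(y_l)/D_l.$$
By (3), $\tau\ge\kappa e^{-H-3H(N+1)}$.

**Lemma A.3.** *Suppose $u$ 5-follows $y$. Then $|u_p(\bar x)-y_p|\le6\tau$. Moreover, let $\psi$ be holomorphic on $\hat Q$ and real on $Q$, with $|\psi-u_p|\le20\tau$. Then there is a holomorphic orbit $v$ with $v_p=\psi$ that 30-follows $y$. The same holds if $\psi$ depends holomorphically on an additional variable.*

*Proof.* Put $\lambda_l=D_{l+1}/D_l$. By (5), difference quotients of $f_l(x,\cdot)$ on $\mathbb D(y_l,100\rho(y_l))$ equal $\lambda_l$ up to relative error $1/(100N)$. Therefore
$$5\rho(y_l)\ge|u_l(\bar x)-y_l|\ge0.98\,D_l|u_p(\bar x)-y_p|\qquad(i\le l<j),$$
which gives the first claim.

Construct $e_l=v_l-u_l$ outward from $e_p=\psi-u_p$, maintaining
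$$|e_l|\le20\tau D_l\big(1+\tfrac1{50N}\big)^{|l-p|}\le21\tau D_l.$$
A forward step applies $f_l$. For a backward step, consider the map
$$\zeta\mapsto\zeta-\lambda_l^{-1}\big[f_l(x,u_l+\zeta)-u_{l+1}-e_{l+1}\big].$$
It sends $0$ to $e_{l+1}/\lambda_l$ and is a contraction of $|\zeta|\le40\rho(y_l)$ with ratio $1/(100N)$. Its fixed point $e_l$ satisfies the required bound. As a uniform limit of iterates, it is holomorphic and real at real points. Finally, $|v_l-y_l|\le(5+21)\rho(y_l)$. ∎

The next lemma is where monotonicity keeps the count polynomial.

**Lemma A.4.** *If a block is tame on $Q$, there is a family of $\mathrm{poly}$ holomorphic orbits such that every orbit over every point of $Q$ is 5-followed by one of them.*

*Proof.* Partition $[-2E,2E]$ into $n=O(\kappa^{-1}\log(Ee^H))=\mathrm{poly}$ intervals, each no longer than the minimum of $\rho$ on it. Let $x_Q$ be the center of $Q$. For each orbit $y$, choose a holomorphic orbit $u$ as in the definition of tameness. Record the intervals containing $u_l(x_Q)$ for $i\le l<j$.

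The maps $f_l(x_Q,\cdot)$ are increasing, so these records are totally ordered coordinatewise. Hence there are at most $(N+1)n$ distinct records. Keep one holomorphic orbit for each.

Suppose $u$ and $u'$, chosen for $y$ and $y'$, have the same record. Then
$$|u'_l(x)-y_l|\le2\rho(y'_l)+\rho(u_l(x_Q))+\rho(y_l)\le5\rho(y_l),$$
because $\rho$ is $\kappa$-Lipschitz. ∎

**Lemma A.5.** *If $[i,p]$ and $[p,j]$ are tame, then $[i,j]$ is tame after one refinement. The polynomial bound on this refinement does not depend on the blocks or on the size of the cubes.*

*Proof.* On each cube, take the two families from Lemma A.4. Refine so that all functions $g=u_p-v_p$, with $u$ in the first family and $v$ in the second, are $A$-stable. Choose $A=\mathrm{poly}$ so that $e^{-A}$ is below every possible tolerance. The number of these functions and their bounds come from Lemmas A.2 and A.4, and do not depend on the blocks or cubes.

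Let $y$ be an orbit of $[i,j]$ over a point $\bar x$ of a remaining cube $Q'$. Choose $u$ and $v$ that 5-follow its two parts. Let $\tau_1,\tau_2$ be the tolerances of these parts at $p$. Suppose $\tau_1\le\tau_2$; the other case is symmetric. Lemma A.3 gives $|g(\bar x)|\le12\tau_2$. Set
$$\psi(x)=y_p+u_p(x)-u_p(\bar x).$$
On $\hat Q'$ we have $|\psi-u_p|\le6\tau_1$ and
$$|\psi-v_p|\le|y_p-v_p(\bar x)|+|g(x)-g(\bar x)|\le12\tau_2.$$

Applying Lemma A.3 to both parts gives a holomorphic orbit of $[i,j]$ that 30-follows $y$. It equals $y$ at $\bar x$, since $\psi(\bar x)=y_p$ and the real maps are injective. Divide the side of $Q'$ by a further factor $100d$. By Cauchy's estimate, this orbit 1-follows $y$ on any resulting cube that contains $\bar x$. ∎

Write $G=T^{-1}$.

**Lemma A.6.** *There is a grid in $[-R,R]^d$ of side $r$, with $P^{-C\log N}\le r\le\delta$, and a collection $\mathcal G$ of its cubes that covers all but volume $O(\delta_1)$. For every $Q\in\mathcal G$ and every $k$, the function $G^{(k)}$ is holomorphic and bounded by $2E$ on $\hat Q$, and*
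$$\big|\partial_kG^{(k)}(z)/\partial_kG^{(k)}(\bar z)-1\big|\le\delta\qquad(z\in\hat Q,\ \bar z\in Q). \tag{6}$$

*Proof.* We show by induction on $k$ that $O(\log N)$ refinements make all $y_l^{(k)}$ holomorphic and bounded by $2E$. Apply Lemma A.2. Then join adjacent blocks in pairs by Lemma A.5, treating all pairs of one round in a single refinement. After $\lceil\log_2(N+1)\rceil$ rounds, $[0,N+1]$ is tame on every remaining cube $Q$.

It remains to include the variable $z^{(k)}$. Divide the side of $Q$ by an integer $J$, and let $Q'$ be a subcube with center $\bar x$. For $t\in[-R,R]$, let $y(t)$ be the orbit over $\bar x$ with $y_N=t$, and let $\tau(t)$ be its tolerance at $N$. Here $D_l=y_l'(t)>0$, so
$$\int_{-R}^R\frac{dt}{\tau(t)}\le\sum_{l=0}^N\int_{-R}^R\frac{y_l'(t)}{\rho(y_l(t))}\,dt\le(N+1)\int_{-E}^E\frac{dy}{\rho(y)}\le\mathrm{poly}.$$
Thus $\tau(t)\ge\tau_0=1/\mathrm{poly}$ outside a fraction $\delta$ of $[-R,R]$, where $\tau_0$ does not depend on $J$. Among the grid intervals $I$ with the same side as $Q'$, keep those containing such a $t$.

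Let $u$ be a holomorphic orbit on $\hat Q$ that 1-follows $y(t)$ and equals it at $\bar x$. By Cauchy's estimate, $|z^{(k)}-u_N(x)|\le CR/J$ on $\hat Q'\times\hat I$. Choose $J=\mathrm{poly}$ so that this is at most $\tau_0$. Lemma A.3 with $\psi=z^{(k)}$ now extends every $y_l^{(k)}$ to $\hat Q'\times\hat I$, with bound $2E$. This completes the induction.

After one more subdivision, Cauchy's estimate bounds $\partial_kG^{(k)}$ by $e^{\mathrm{poly}}$. At real points it is at least $e^{-HN}$, by (3). A last refinement gives (6) and $r\le\delta$. We have used $O(\log N)$ refinements in total, which gives the bounds on $r$ and on the discarded volume. ∎

Let $\mathcal G_m$ consist of the projections of the cubes of $\mathcal G$ onto the first $m$ coordinates. These cover all but volume $O(\delta_1)$ of $[-R,R]^m$. On $\mathbb R^m$, we also write $G$ for the first $m$ components of $G$.

**Lemma A.7.** *Let $A=\mathrm{poly}$. For each $Q\in\mathcal G_m$, let $g_Q$ be holomorphic and bounded by $e^A$ on $\hat Q$, and real on $Q$. There is a sigmoid network with three hidden layers, width $|\mathcal G_m|\,\mathrm{poly}$ and weights bounded by $e^{\mathrm{poly}}$ with the following property. Its value at $G(z)$ is within $e^{-A}$ of $g_Q(z)$ whenever $z\in Q$ and $\operatorname{dist}(z,\partial Q)\ge\delta r$.*

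*Proof.* Call a real polynomial *moderate* if its degree is $\mathrm{poly}$ and its coefficients are bounded by $e^{\mathrm{poly}}$.

*Step 1: approximation on one cube.* We claim that $g_Q$ can be approximated on $Q$, to any prescribed accuracy $e^{-\mathrm{poly}}$, by $\pi_Q\circ G$ with $\pi_Q$ moderate. We use induction on $m$; the case $m=0$ is trivial.

Write $Q=Q_0\times I$ and $z=(x,t)$. Let $\bar z=(\bar x,\bar t)$ be the center, and put
$$\xi=\frac{G^{(m)}(x,t)-G^{(m)}(x,\bar t)}{r\,\partial_mG^{(m)}(\bar z)}.$$
By (6) and the contraction principle, $t$ is a holomorphic function of $(x,\xi)$ on $\hat Q_0\times\mathbb D(0,3/2)$, with values in $\hat I$. On $Q$ we have $|\xi|\le3/4$.

Expand $g_Q$ in powers of $\xi$ and truncate at degree $\mathrm{poly}$. The result is a polynomial in $y^{(m)}=G^{(m)}(x,t)$. Its coefficients are holomorphic and bounded by $e^{\mathrm{poly}}$ on $\hat Q_0$, and real on $Q_0$. Apply the induction hypothesis to them, using $|y^{(m)}|\le E$.

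*Step 2: identifying the cube.* For $Q=\prod_k[t_k^-,t_k^+]$, consider the $2m$ tests
$$y^{(k)}-G^{(k)}(z^{(<k)},t_k^-),\qquad G^{(k)}(z^{(<k)},t_k^+)-y^{(k)}.$$
Put $\mu=\delta re^{-HN}$. By Step 1, replace the tests by moderate polynomials in $y=G(z)$ that are accurate to $\mu/2$ when $z^{(<k)}$ lies in the projection of $Q$.

Let $z$ be a point as in the statement. If $z\in Q$, all tests for $Q$ are at least $\mu/2$. Otherwise, at the first $k$ with $z^{(k)}\notin[t_k^-,t_k^+]$, one test is at most $-\mu/2$.

*Step 3: the network.* Uniformly on $[-E,E]^m$,
$$y^\nu=\lim_{\zeta\to0}\prod_k\Big(\frac{e^{\zeta y^{(k)}}-1}{\zeta}\Big)^{\nu_k},\qquad e^{v\cdot y}=\lim_{K\to\infty}e^K\sigma(v\cdot y-K).$$
Expand the product, and take $\zeta=e^{-\mathrm{poly}}$ and then $K=\mathrm{poly}$. This shows that one hidden layer of width $\mathrm{poly}$, with weights bounded by $e^{\mathrm{poly}}$, computes all our polynomials to any prescribed accuracy $e^{-\mathrm{poly}}$. In particular, the tests keep a margin $\mu/4$.

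The second hidden layer supplies
$$n_Q=\sum_{\text{tests for }Q}\sigma(-K_2\cdot\text{test}),\qquad o_Q=4\sigma(\zeta_1\pi_Q)-2.$$
The third supplies the output
$$\frac4{\zeta_1}\sum_Q\big[\sigma(o_Q-K_1n_Q)-\sigma(-K_1n_Q)\big].$$
The cube containing $z$ contributes $\pi_Q+O(\zeta_1^2|\pi_Q|^3)+O(K_1e^{-K_2\mu/4}/\zeta_1)$. Every other cube contributes $O(e^{-K_1/2}/\zeta_1)$. Choose $\zeta_1=e^{-\mathrm{poly}}$, then $K_1=\mathrm{poly}$, then $K_2=e^{\mathrm{poly}}$. ∎

*Completion of the proof.* Fix $k$ and $x=z^{(<k)}\in Q\in\mathcal G_{k-1}$. Let $F=\sigma\circ T^{(k)}(G(x),\cdot)$. This is the distribution function of $G^{(k)}(x,L)$, where $L$ is standard logistic.

For a grid interval $I=[t,t+r]$, put $m_I=\sigma(t+r)-\sigma(t)$. If $Q\times I\in\mathcal G_k$, let $\ell$ be $r$ times the value of $\partial_kG^{(k)}$ at its center. By (2), (6) and $r\le\delta$, the part of $F'$ arising from $L\in I$ is within $O(\delta m_I)$ in $L^1$ of
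$$\frac{m_I}{\ell}\,\phi\Big(\frac{y-G^{(k)}(x,t)}{\ell}\Big).$$
For the other grid intervals, use $m_I\sigma'(y)$. Sum over $I$ and normalize.

This gives a logistic mixture with $(2R/r)\,\mathrm{poly}$ components; repeating components makes their number the same for all $Q$. Its $L^1$ error is at most $C\delta$ plus twice the logistic mass of the other intervals. Its parameters $(\omega,\alpha,b)$ are holomorphic in $x$ and bounded by $e^{\mathrm{poly}}$ on $\hat Q$.

Changing each parameter by at most $\zeta\le1$ changes a logistic mixture by $O(\zeta(1+\max|b_i|))$ in $L^1$. We can therefore compute the parameters with parallel copies of the network in Lemma A.7, at an additional error $O(\delta)$. For $k=1$ they are constants. This defines a layer $U$ of width $P^{C\log N}$ with weights bounded by $e^{\mathrm{poly}}$.

Under $p_T$, the vector $x$ is standard Gaussian. With probability $1-O(\delta_1)$, it lies in a cube of $\mathcal G_{k-1}$ at distance at least $\delta r$ from the boundary. The expected logistic mass of the other intervals is also $O(\delta_1)$. Replacing the conditional densities one at a time and using (1), we obtain
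$$\|p_T-p_U\|_1\le\sum_{k=1}^d\mathbb E_{p_T}\big\|p_T(\cdot\mid y^{(<k)})-p_U(\cdot\mid y^{(<k)})\big\|_1=O(\delta_1).\qquad∎$$

### A.2 Proof of Theorem 3.2

Write $(x,y)$ for the first two coordinates. Our layers change only $y$. Take $N$ large and set
$$m=\lfloor\max(N,B)^{1/6}\rfloor,\qquad n=\lfloor\tfrac12\log_3N\rfloor\le m,\qquad\delta=m^{-5}.$$
All $o(1)$ terms tend to zero as $N\to\infty$, uniformly in $B$.

Layers with $M=1$ are affine in $y$. One such layer adds $\pm\sigma(x)$ or a constant in $[-2,2]$, and $\lceil t/B\rceil$ of them multiply $y$ by $e^{\pm t}$. Call $u\in[0,1]$ *safe* if $\operatorname{dist}(u,m^{-1}\mathbb Z)\ge m^{-3}/2$.

**Lemma A.8.** *There are a sign $\varsigma$ and a stack $\Gamma$ of at most $N^{1/3}$ layers, with widths and weights at most $B$, such that for every safe $u$,*
$$|\Gamma(u)-u-\varsigma\delta\lfloor mu\rfloor|\le e^{-m^2/8}.$$

*Proof.* Suppose first that $B\le N$. Choose $\beta\in(0,2)$ with $\cosh\beta=e^{1/2}$, and define
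$$J(v)=\sigma^{-1}\big(\tfrac12\sigma(v+\beta)+\tfrac12\sigma(v-\beta)\big)-\tfrac12=v+\log\frac{e^v+e^{1/2}}{1+e^{v+1/2}}-\tfrac12.$$
Then $|J(v)-v|\le1$ and $J(v)=v-1_{\{v>0\}}+O(e^{-|v|})$.

Compose the maps $u\mapsto i/m+\delta J((u-i/m)/\delta)$ for $1\le i<m$. The total displacement is at most $m^{-4}$. A safe point therefore stays on the same side of every threshold, at distance at least $m^{-3}/4$. This proves the estimate with $\varsigma=-1$, using $O(m\log m)\le N^{1/3}$ layers.

Now suppose $B>N$, so that $B\ge m^6$. Put $a=e^{-m^2}$ and $w=\delta a/4$. One layer computes
$$\sigma^{-1}\Big((1-(m-1)w)\,\sigma(au)+w\sum_{i=1}^{m-1}\sigma\big((u-i/m)/\delta\big)\Big).$$
At a safe point this equals
$$a\big[u+\delta\lfloor mu\rfloor-\delta(m-1)/2+O(e^{-m^2/2})\big].$$
One affine layer completes the construction, with $\varsigma=1$. ∎

Let $s_j(x)=\{m^j\sigma(x)\}$, so that $s_{j+1}=ms_j-\lfloor ms_j\rfloor$. Let $X$ be the set of $x$ with $\operatorname{dist}(s_j(x),m^{-1}\mathbb Z)\ge m^{-3}$ for all $j<n$. For Gaussian $x$, each $s_j(x)$ has density at most $\sup\Psi'$. Hence $\Pr(x\notin X)=O(n/m^2)=o(1)$.

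**Lemma A.9.** *For $j\le n$ there are stacks $V_j^\pm$ of at most $3^j(1+N^{1/3})$ layers such that*
$$|V_j^\pm(x,y)-y\mp s_j(x)|\le\epsilon_j:=m^{6j}e^{-m^2/8}\qquad(x\in X,\ |y|\le2).$$

*Proof.* The case $j=0$ needs one layer. By (4), conjugating a stack by $y\mapsto-y$ gives a stack of the same size, so it suffices to construct $V_{j+1}^+$. Since $n\le m$, we have $\epsilon_n\le\delta$ for large $N$. We suppress $x$.

The point $u=V_j^+(\delta y)$ is within $3\delta$ of $s_j$. It is therefore safe, and $\lfloor mu\rfloor=\lfloor ms_j\rfloor$. Also $|\Gamma(u)|\le2$. Thus
$$Z(y)=\delta^{-1}V_j^-\big(\Gamma(V_j^+(\delta y))\big)$$
is within $3\epsilon_j/\delta$ of $y+\varsigma\lfloor ms_j\rfloor$. After conjugating $Z$ by $y\mapsto -y$ if necessary, we may take $\varsigma=-1$.

Now $|Z(y)/m|\le2$, and
$$V_{j+1}^+(y)=mV_j^+(Z(y)/m)$$
is within $(3m^5+m)\epsilon_j\le\epsilon_{j+1}$ of $y+s_{j+1}$. The lengths satisfy $L_0=1$ and $L_{j+1}\le3L_j+2N^{1/3}$, which gives the stated bound. ∎

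**Lemma A.10.** *For $U\in\mathcal S(W)$, the function $q(x)=\Pr_{p_U}(y\le0\mid x)$ is uniformly within $1/10$ of a $[0,1]$-valued step function with at most $(2W)^C$ steps.*

*Proof.* We have $q=\Psi(\sum_iw_i\sigma(b_i))$, where $\omega_i$ and $b_i$ are outputs of the conditional network. Fix a small absolute constant $\gamma$.

The sigmoid is uniformly within $e^{-D}$ of a piecewise polynomial with $O(D)$ pieces and degree $O(D)$: use constants outside $[-D,D]$ and Taylor polynomials on unit intervals. Substituting this function for the hidden activations changes each network output by at most $(2We^W)^he^{-D}$. For $D=CW$, this is at most $\gamma$. The resulting outputs $\bar\omega_i,\bar b_i$ are piecewise polynomials in $x$, with degree and number of pieces at most $(2W)^C$.

Put $D'=1+\log(W/\gamma)$. Cut each piece wherever a nonconstant $\bar b_i$ or $\bar\omega_i-\bar\omega_j$ takes a value in $\gamma\mathbb Z\cap[-D',D']$. This leaves at most $(2W)^C$ intervals, counting the cut points.

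On each interval, every $\sigma(\bar b_i)$ varies by $O(\gamma)$, and one index $i_*$ maximizes $\bar\omega_i$ throughout. Each difference $\bar\omega_i-\bar\omega_{i_*}$ either varies by at most $\gamma$ or stays below $-\log(W/\gamma)$. So the vector of mixture weights varies by $O(\gamma)$ in $\ell^1$, and $q$ varies by $O(\gamma)$. ∎

*Completion of the proof.* Let $T^{(2)}=m(V_n^+-\frac12)$, and let $T$ fix all other coordinates. This uses $O(N^{5/6})$ layers; pad with identities to length $N$. Under $p_T$, the coordinate $x$ is standard Gaussian. Put
$$p(x)=\Pr_{p_T}(y\le0\mid x)=\Phi(T^{(2)}(x,0)),\qquad\chi(x)=1_{\{s_n(x)>1/2\}}.$$
By Lemma A.9, $p-\chi=o(1)$ when $x\in X$ and $|s_n-\frac12|\ge m^{-1/2}$. Hence $\mathbb E|p-\chi|=o(1)$.

Let $f$ and $\tilde f$ be the first marginals of $p_T$ and $p_U$. The identity
$$f(p-q)=(1-q)(fp-\tilde fq)-q\big(f(1-p)-\tilde f(1-q)\big)$$
shows that $\mathbb E|p-q|\le\|p_T-p_U\|_1$.

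Let $\bar q$ be the step function from Lemma A.10, and put $K=m^n$. The variable $\sigma(x)$ has the bounded Lipschitz density $\Psi'$, and $\chi$ has period $1/K$ in this variable. A period on which $\bar q$ is constant contributes half its probability, up to $O(K^{-2})$, to $\mathbb E|\chi-\bar q|$. Therefore
$$\|p_T-p_U\|_1\ge\frac12-\frac1{10}-o(1)-\frac{(2W)^C}{K}.$$
An error of at most $1/4$ forces $W\ge K^c$. Since $\log K\ge c\log N\log(NB)$, the theorem follows. ∎

### A.3 Proof of Proposition 4.1

Clearing denominators expresses each layer $S$ as the logarithm of a ratio of real exponential sums with at most $2^B$ terms. The numerator of $S''$ is then an exponential sum with at most $C(B)$ terms. By Rolle's theorem, it vanishes identically or has at most $C(B)$ zeros. Together with (3), this bounds the total variation of $\log S'$ by $C(B)$.

Increasing changes of variable preserve total variation. By the chain rule, $\log T'$ therefore has total variation at most $C(B)N$.

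Let $F=\sigma\circ T$, $\delta=c\epsilon$ and $R=\log(1/\delta)$. The interval $T^{-1}[-R,R]$ carries all but $2\delta$ of the mass of $F'$. On it, $\log F'$ has variation at most $C(B)N+2R$. Divide it into $n\le C(B,\epsilon)N$ intervals on each of which $\log F'$ varies by at most $\delta$.

Discard the intervals of mass below $\delta/n$. Replace each remaining piece of $F'$ by an affine copy of $\phi$ with the same mass, and normalize. By (1) and (2), the resulting layer has error $O(\delta)$. Its width is at most $C(B,\epsilon)N$.

By (3), the retained intervals have length at least $(\delta/n)e^{-HN}$ and lie within $e^{C(B,\epsilon)N}$ of the origin. The weights are therefore at most $e^{C(B,\epsilon)N}$. ∎

### A.4 Proof of Proposition 4.2

Let $n=\lfloor(N-1)/2\rfloor$. Two layers with opposite orderings give the map $\tilde\beta(x,y)=(x',y')$, where
$$y'=\tfrac12\big[y+\sigma(n^4(x-\tfrac12))\big],\qquad x'=2x-\sigma(n^4(y'-\tfrac12)).$$
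Its Jacobian determinant is one. Let $T$ be $\tilde\beta^n$ followed by $(x,y)\mapsto100(x-\frac14,y-\frac12)$, padded with an identity if needed. Then $p_T=g\circ\tilde\beta^n$, where $g$ is the Gaussian density with mean $(\frac14,\frac12)$ and covariance $10^{-4}I$.

The baker's map $\beta(x,y)=(\{2x\},(y+\lfloor2x\rfloor)/2)$ preserves area on the unit square. Outside a set of area $O(1/n)$, a point and its first $n$ images stay at least $n^{-2}$ from the lines $x=\frac12$ and $y=\frac12$. For these points, induction gives $|\tilde\beta^n-\beta^n|\le C2^ne^{-n^2/2}$. Since $g$ is bounded and Lipschitz,
$$\|p_T-g\circ\beta^n\|_{L^1((0,1)^2)}=o(1).$$
In particular, $p_T$ has mass at most $0.01+o(1)$ outside the square. The function $\chi(x)=\operatorname{sign}(\frac12-\{2^nx\})$ has integral at least $0.99$ against $g\circ\beta^n$ on the square.

The first marginal of $p_U$ is $f=(\Psi\circ F)'$, where $F$ is a mixture of at most $W$ logistic distributions. Put $\mu=2^{-n/3}$. Let $Y$ be the union of the dyadic intervals of length $2^{-n}$ in $[0,1]$ that lie at least $\mu$ from all their centers. Then $|[0,1]\setminus Y|\le4W\mu$.

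Since $t\sigma'(t)$ and $t^2\sigma''(t)$ are bounded, $|f'|\le C\mu^{-2}$ on $Y$. Hence $|\int_Y\chi f|\le C\mu^{-2}2^{-n}=o(1)$. Testing $p_T-p_U$ against $\chi1_Y$ gives
$$\|p_T-p_U\|_1\ge0.98-o(1)-CW\mu.$$
An error of at most $1/4$ therefore requires $W\ge c2^{n/3}$. ∎
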